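# How many classes must be sampled? Performance extrapolation for hierarchies and unequal priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The classes of a large recognition problem often form a hierarchy, and they are rarely equiprobable. If a pilot study samples branches of the hierarchy, and then classes within those branches, can it predict the accuracy on all $K$ classes? We study this question for the Bayes classifier. We assume that the hierarchy and prior are known, that no class has prior above $1/2$, that each stage retains nodes independently with known probabilities, and that the densities of the sampled classes are observed.

We show that the minimax error lies between two powers of an explicit index. The lower bound loses a factor that is $O(\log\log K)$, and is bounded if the number of sampling rates is bounded. For balanced hierarchies of any depth, with equiprobable classes and level-wise inclusion rates at most $1/2$, consistent extrapolation is possible exactly when $N=o(n\log n)$ uniformly over the levels. Here $N$ is the size of a level and $n$ is its expected sampled size. For fixed rates, with classes sampled at a rate below $1/2$, we find the exact error exponent in two cases: such hierarchies with sufficiently well-sampled upper levels, and one-stage sampling with unequal priors.

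## 1 Introduction

In *performance extrapolation*, one observes a classification problem on some of the classes and predicts the accuracy on a larger set. Zheng, Achanta and Benjamini [1] formalized the problem for equiprobable, exchangeably sampled classes. They showed that the expected accuracies of a generative classifier are the moments of one distribution. Later estimators [2, 3] keep this sampling model.

Two common situations violate the model, and [1] leaves both open. Classes may be nested: a speaker recognition study might choose regions, then towns, then speakers. Classes may also have unequal frequencies, such as a power law. We ask how far extrapolation can go in these situations. We consider the Bayes classifier with perfectly known class distributions, as in Theorem 3.4 of [1].

The closest earlier results concern counting. Suppose the classes are equiprobable, and any two have identical or disjointly supported distributions. Then the Bayes accuracy is the number of distinct distributions divided by $K$. For independently sampled units, this is the distinct elements problem, a relative of the unseen species problem [4]. There, one can extrapolate by a logarithmic factor and no further [5, 6, 7]. Polyanskiy and Wu [8] found the error exponents, and Eriksson [9] treats independent observations that are sets of species.

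Those results do not settle the nested case. Classes are sampled in clusters, and classes in different branches can overlap arbitrarily. Moreover, each level has its own sample size. It is not clear in advance whether the levels gain a logarithm each, share one, or lose it altogether.

Section 2 defines an index $\Psi$ of the hierarchy, prior and design. Section 3 proves the lower bound, and Section 4 constructs an estimator. Section 5 derives the extrapolation horizon and the exact exponents.

*Our contribution.*

When no class has prior above $1/2$, we prove that the minimax error $R$ under independent multi-stage sampling satisfies
$$c\,\Psi^{C}/J\le R\le C\,\Psi^{1/64}.$$
The constants are universal, and $J=O(\log\log K)$. To our knowledge, these are the first minimax bounds for performance extrapolation with nested sampling or unequal priors. We do not claim the logarithmic horizon for flat, equiprobable classes as new.

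Several ingredients are borrowed. Continuing a subsampling curve beyond the data goes back to Good and Toulmin [4], and subsampled accuracies are used in [2]. The half-plane geometry and the Poissonized two-prior argument follow [7, 8]. The new ingredients are a path of nested designs along which the continuation stays bounded at any depth (Lemmas 4.1 and 4.2), and a reduction that handles unequal, jointly sampled branches (Theorem 3.1).

## 2 Setting

The classes $1,\dots,K$ are the leaves of a finite rooted tree. Class $i$ has prior $w_i>0$ and density $f_i$ on a Euclidean space. The weight $w_v$ of a node is the total prior of the leaves at or below it. We write $v^-$ for the parent of $v$, and $v\preceq i$ if $v$ lies on the path from the root to $i$. The Bayes accuracy is
$$\mathrm{acc}=\int\max_i w_if_i(y)\,dy .$$

A *design* specifies inclusion probabilities $\pi_v\in(0,1]$, with $\pi_{\rm root}=1$ and $\pi_v\le\pi_{v^-}$. For non-root nodes, draw independent $\xi_v\sim\mathrm{Bernoulli}(\pi_v/\pi_{v^-})$. A node is sampled if all the $\xi$'s on its path equal one.

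An estimator knows the tree, prior and design. It observes the sampled nodes and the densities of the sampled leaves. Define
$$R=\inf_{\widehat{\mathrm{acc}}}\ \sup_{f_1,\dots,f_K}\big(\mathbf E[(\widehat{\mathrm{acc}}-\mathrm{acc})^2]\big)^{1/2}.$$
No exchangeability of the densities is assumed. Our upper bounds therefore also hold when the densities are drawn from any meta-distribution, independently of the sampling. The letters $c,C$ denote positive constants, which are universal in Sections 3 and 4.

### 2.1 The difficulty index

Define
$$\Psi=\sum_{i=1}^K w_i\max_{v\preceq i}\,\{w_v(1-\pi_v)\}^{\pi_v}.$$
Thus a class is difficult if some node on its path is heavy relative to its chance of being sampled. Let $J$ be the smaller of $\log_2(2+\log K)$ and the number of intervals $(2^{-j-1},2^{-j}]$ containing $\pi_v$ for some non-root $v$.

A design is *stagewise* if all leaves have depth $d$ and all nodes at depth $\ell$ have the same inclusion probability $\pi_\ell$. In this case $J\le d$, and
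$$\max_\ell\Psi_\ell\le\Psi\le\sum_\ell\Psi_\ell,\qquad \Psi_\ell=(1-\pi_\ell)^{\pi_\ell}\sum_{v\text{ at depth }\ell}w_v^{1+\pi_\ell}. \tag{1}$$
The last sum is $e^{-\pi_\ell H}$, where $H$ is the Rényi entropy of order $1+\pi_\ell$ of the weights at depth $\ell$. A tree is *balanced* if nodes of equal depth have equally many children. We write $N_\ell$ for the number of nodes at depth $\ell$.

## 3 Limits of performance extrapolation

An *antichain* is a set of nodes none of which is an ancestor of another. The following bound allows unequal weights within the antichain, and requires no independence between the sampling of its nodes.

**Theorem 3.1.** *Suppose $\max_iw_i\le1/2$. Let $\lambda\ge1$ and $\bar\pi\in(0,1]$. Suppose that every node of an antichain of total weight $\eta$ satisfies*
$$\pi_v\le\bar\pi,\qquad w_v(1-\pi_v)\ge e^{-\lambda/\bar\pi}.$$
*Then $R\ge c\,\eta\,e^{-C\lambda}$.*

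**Proof.** It suffices to work on the real line. Partition $[0,1]$ into intervals $I_i$ of lengths $w_i$, ordered so that every node $v$ corresponds to an interval $I_v$.

*Two mixing laws.* Put $\Gamma(s)=e^{-1/s}s^4/(1+s)^5$. Both $\Gamma$ and $\Gamma''$ belong to the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem, $\Gamma$ is the Laplace transform of a real function $b$ with $b,x^2b\in L^2(0,\infty)$. Hence $\int(1+x)|b|<\infty$, and $\int b=\Gamma(0+)=0$.

Let $b_\pm$ be the positive and negative parts of $b$, and let $Z=\int b_+$. Set $\Lambda=C_1\lambda$, where $C_1$ is a large constant. Let $\mu_\pm$ have densities $\Lambda b_\pm(\Lambda x)/Z$. These probability laws have means at most $C$, and
$$G(s):=\int e^{-sx}\,d(\mu_+-\mu_-)(x)=\Gamma(s/\Lambda)/Z.$$
Writing $a_\pm=\int x^{-1}(1-e^{-x})\,d\mu_\pm$, we have
$$\delta:=a_+-a_-=\int_0^1G(s)\,ds\ge ce^{-3\Lambda}.$$
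Set $\theta=c_2\eta\delta^2$, where $c_2$ is a small constant.

*Case 1: some node $v$ of the antichain has $w_v\ge\theta$.* If each $f_i$ is uniform on $I_i$, the accuracy is one. Now give all leaves at or below $v$ the uniform density on $[0,1]\setminus I_v$, or on $[0,1]$ if $w_v=1$. The accuracy becomes at most $\max(1-w_v,1/2)$. The two families produce the same data when $v$ is not sampled, so
$$R\ge\tfrac12\min(w_v,\tfrac12)\sqrt{1-\pi_v}. \tag{2}$$
If $\pi_v>1/2$, the hypotheses give $1-\pi_v\ge e^{-2\lambda}$. This inequality is also true if $\pi_v\le1/2$. Thus $R\ge c\theta e^{-\lambda}$, as required.

*Case 2: all nodes of the antichain have $w_v<\theta$.* Put $\omega=e^{-\lambda/\bar\pi}$. From each of their intervals, cut $\lfloor w_v/\omega\rfloor$ disjoint *pieces* of length $\omega$. The total number $M$ of pieces satisfies
$$\eta/2\le M\omega\le1,\qquad M\ge\eta/(2\theta).$$

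Under the hypothesis $\pm$, draw rates $x_\sigma$ from a Poisson process with intensity $M\mu_\pm(dx)/x$. Their sum $W$ has mean $M$ and variance at most $CM$. Give the pieces independent colors, choosing color $\sigma$ with probability $x_\sigma/W$. If $W=0$, use a single color.

Fix $M$ disjoint cells of length $\omega$ outside $[0,1]$. Assign the occurring colors to cells by a uniformly random injection. Let $T$ translate each piece onto its color's cell and fix the rest of $[0,1]$. Define $f_i$ as the density of $T(U)$, for $U$ uniform on $I_i$.

We first locate the accuracy. The value $w_if_i(y)$ counts the preimages of $y$ in $I_i$. Let $D$ be the number of occurring colors, and let $X$ count the pieces that share a color with another piece of the same node. Then
$$0\le\mathrm{acc}-(1-M\omega+\omega D)\le\omega X.$$
If we drew $\mathrm{Poisson}(W)$ colors instead of $M$, the number of distinct colors would be Poisson with mean $Ma_\pm$. Coupling the two sequences gives $\mathbf E|D-Ma_\pm|\le C\sqrt M$. Also, $\Pr[W<M/2]\le C/M$ and
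$$\mathbf E[X;\,W\ge M/2]\le M\cdot\frac\theta\omega\cdot\frac{4\,\mathbf E\sum_\sigma x_\sigma^2}{M^2}\le CM\theta/\eta.$$
Choose $c_2$ small. With probability at least $0.9$, the accuracy is then within $M\omega\delta/4$ of $1-M\omega+M\omega a_\pm$. These two centers are $M\omega\delta$ apart.

We next compare the data. They are determined by the sampled nodes and the cells of the pieces in those nodes. The number $n$ of such pieces is independent of the coloring, and $\Pr[n>20\bar\pi M]\le1/20$.

Put $t=4000\bar\pi$, and consider a sample of $\mathrm{Poisson}(tW)$ colors. It contains at least $n$ draws with probability at least $0.9$. Indeed, $n\le20\bar\pi M<1$ forces $n=0$, while for $20\bar\pi M\ge1$ we apply Chebyshev's inequality on the event $W\ge M/2$.

Let $F_j$ count the colors seen exactly $j$ times in this sample. From $(F_j)_{j\ge1}$ we can simulate the data: order the draws randomly, take the first $n$, and assign cells randomly. The procedure is the same under both hypotheses, and fails with probability at most $0.1$.

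The $F_j$ are independent Poisson variables. The total variation distance between their two joint laws is at most the sum of the absolute differences of their means, namely
$$Mt\sum_{j\ge0}\frac{|e_j|}{j+1},\qquad e_j=\int e^{-tx}\frac{(tx)^j}{j!}\,d(\mu_+-\mu_-).$$
Now $\sum_je_j\zeta^j=G(t(1-\zeta))$. On the unit circle, this has modulus at most $e^{-\Lambda/(2t)}/Z$. By Parseval and Cauchy–Schwarz, the distance is at most $2Mte^{-\Lambda/(2t)}/Z$. Since $M\le e^{\lambda/\bar\pi}$, this is below $0.1$ when $C_1$ is large.

The two data laws are therefore within total variation $0.3$. For any estimator, the two probabilities of an error at least $M\omega\delta/4$ sum to at least $1-0.3-0.2$. Hence $R\ge M\omega\delta/8\ge\eta\delta/16$. $\Box$

**Theorem 3.2.** *If $\max_iw_i\le1/2$, then $R\ge c\Psi^C/J$.*

**Proof.** Assume $\Psi>0$. Put $\lambda=\log(2e/\Psi)$ and $L_v=-\log\{w_v(1-\pi_v)\}$. Call $v$ *bad* if $\pi_vL_v\le\lambda$. The bad nodes with no bad ancestor form an antichain of weight at least $\Psi/2$.

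First group these nodes by the dyadic interval $(\bar\pi/2,\bar\pi]$ containing $\pi_v$. Each group satisfies Theorem 3.1 with $2\lambda$ in place of $\lambda$.

Alternatively, discard the nodes with $w_v<\Psi/(4K)$, losing weight at most $\Psi/4$. Each remaining node has $L_v\le\log K+2\lambda$, as one sees by treating $\pi_v>1/2$ and $\pi_v\le1/2$ separately. Form one group with $L_v<2\lambda$, and groups with $2^j\lambda\le L_v<2^{j+1}\lambda$ for $j\ge1$. There are at most $2\log_2(2+\log K)$ groups. Theorem 3.1 applies to them with $2\lambda$, using $\bar\pi=1$ and $\bar\pi=2^{-j}$ respectively.

One of these groupings has a group of weight at least $\Psi/(8J)$. Apply Theorem 3.1 to it. $\Box$

## 4 Estimation

We join the pilot design to the full census by a path of designs, and extrapolate along the path. The inclusion probabilities move linearly, so the conditional retention probabilities are ratios of linear functions.

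### 4.1 A path of designs

For a set $B$ of leaves and complex multipliers $a=(a_v)$, define recursively
$$m_i=1\{i\notin B\}\ \text{ at leaves},\qquad \varphi_v=1-a_v(1-m_v),\qquad m_u=\prod_{v:\,v^-=u}\varphi_v .$$
For $a_v\in[0,1]$, $m_{\rm root}$ is the probability that no leaf of $B$ is sampled when the retention probabilities are $a_v$. Put
$$H(a)=\int\!\!\int_0^\infty(1-m_{\rm root})\,dh\,dy,\qquad\text{with } B=B(y,h)=\{i:w_if_i(y)>h\}.$$
The function $H$ is affine in each $a_v$, and $H(1,\dots,1)=\mathrm{acc}$. The set of pairs $(y,h)$ for which $i\in B$ has measure $w_i$.

Fix $p\in[0,1/2)$ with $p\le\min_v\pi_v$. Define
$$\varepsilon_v=\frac{\pi_v-p}{1-p},\qquad q_v(z)=\varepsilon_v+(1-\varepsilon_v)z,\qquad r_v(z)=\frac{q_v(z)}{q_{v^-}(z)}.$$
Then $q_v(p)=\pi_v$ and $q_v(1)=1$. We call $r_v(z)$ the *population multipliers*, and $\hat r_v(z)=\xi_vr_v(z)/r_v(p)$ the *pilot multipliers*. Set
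$$S(z)=H(r(z)),\qquad \hat S(z)=H(\hat r(z)).$$
Both are rational functions without poles in $\operatorname{Re}z>0$. The function $\hat S$ is observable, $\mathbf E\hat S=S$, and $S(1)=\mathrm{acc}$.

### 4.2 Bounds in the complex plane

Call a power series a *generating function* if its coefficients are nonnegative and sum to at most one.

**Lemma 4.1.** *Use the population multipliers, possibly replacing some by zero. For $|1-z|<1$, each $m_u$, and each $\varphi_v$ with $v^-=u$, is a generating function evaluated at*
$$x_u=1-z/q_u(z)=\varepsilon_u(1-z)/q_u(z).$$
*In particular, all have modulus at most one.*

**Proof.** We have $|x_u|\le|1-z|$. Induct from the leaves, noting that generating functions are closed under products, compositions and convex combinations. A zero multiplier gives $\varphi_v=1$. If $\varepsilon_u=0$, all quantities below $u$ are zero or one.

Otherwise put $\tau=1-\varepsilon_v/\varepsilon_u\in[0,1]$. Direct calculation gives
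$$r_v=1-\tau x_u,\qquad x_v=\frac{(1-\tau)x_u}{1-\tau x_u}.$$
Thus $x_v$ is a generating function of $x_u$. By induction, $m_v$ is a convex combination of $0$, $1$, and the powers $x_v^n$ with $n\ge1$. The corresponding values of $\varphi_v$ are
$$\tau x_u,\qquad 1,\qquad \tau x_u+(1-\tau)x_ux_v^{n-1}.$$
Each is a generating function of $x_u$. $\Box$

Lemma 4.1 will control the bias. For the variance, we must not charge a coarse level for the sparse sampling below it. The next lemma provides this separation.

**Lemma 4.2.** *Let $\mathcal U$ be a set of non-root nodes containing all non-root ancestors of its members. Use pilot multipliers on $\mathcal U$ and population multipliers elsewhere. Let $\operatorname{Re}(1/z)\ge\rho>1$. Then all $m_v$ and $\varphi_v$ have modulus at most one, under either of these conditions:*

*(a) $\rho\ge2/\varepsilon_v$ for every $v\in\mathcal U$;*

*(b) $p>0$ and $\rho\ge1/(2p)$.*

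**Proof.** (a) For $0\le\beta\le1$, consider the Stolz region
$$\Omega(\beta)=\{m:1-|m|\ge\beta|1-m|\}.$$
It is closed and convex, and contains $0$ and $1$. It is also closed under products, because
$$|1-mm'|\le|1-m|+|m||1-m'|,\qquad 1-|mm'|=(1-|m|)+|m|(1-|m'|).$$

Since $\operatorname{Re}z\ge\rho|z|^2$, we have
$$|1-z|\le1-(\rho-\tfrac12)|z|^2,\qquad |q_u|\ge\varepsilon_u+(1-\varepsilon_u)\rho|z|^2.$$
Consequently,
$$\frac{1-|x_u|}{|1-x_u|}=\frac{|q_u|-\varepsilon_u|1-z|}{|z|}\ge(\rho-\tfrac12)|z|.$$
By Lemma 4.1, every $\varphi_v$ with $v\notin\mathcal U$ lies in $\Omega((\rho-\frac12)|z|)$, and $|m_v|\le1$ for these $v$.

For $v\in\mathcal U\cup\{\mathrm{root}\}$, put
$$g_v=1/\varepsilon_v-1,\qquad A_v=1+g_vz,\qquad\beta_v=g_v|z||A_v|.$$
We have $1\le|A_v|\le3/2$, and so $\beta_v\le(\rho-\frac12)|z|<1$. We prove $m_u\in\Omega(\beta_u)$ for $u\in\mathcal U\cup\{\mathrm{root}\}$ by induction from the leaves. It suffices to show that $\varphi_v\in\Omega(\beta_u)$ for each child $v\in\mathcal U$ of $u$.

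Set $a=A_v/A_u$. The pilot multiplier is $a$ times the number
$$\xi_v\,\frac{\varepsilon_v/\pi_v}{\varepsilon_u/\pi_u}\in[0,1].$$
By convexity, we need only consider $\varphi=1-a(1-m_v)=m_v+(1-a)(1-m_v)$. The induction hypothesis gives
$$1-|\varphi|\ge\frac{\beta_v-|1-a|}{|a|}\,|1-\varphi|.$$
Finally, since $g_v\ge g_u$,
$$\frac{\beta_v-|1-a|}{|a|}=g_v|z||A_u|-\frac{(g_v-g_u)|z|}{|A_v|}\ge g_u|z||A_u|=\beta_u.$$

(b) We have $q_v(z)/\pi_v=\varepsilon'_v+(1-\varepsilon'_v)z/p$, where $\varepsilon'_v=\varepsilon_v/\pi_v\in[0,1]$ is nonincreasing down the tree. The pilot multipliers therefore have the form in Lemma 4.1, with $z/p$ in place of $z$. Condition (b) gives $|1-z/p|\le1$. That lemma and continuity prove the claim when $\mathcal U$ contains every non-root node. Averaging over $\xi_v$ for $v\notin\mathcal U$ proves it in general. $\Box$

### 4.3 The estimator

Let $\kappa\ge0$. For $F$ analytic and bounded on $\operatorname{Re}(1/z)\ge\rho>1$, define
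$$\mathcal L_\kappa F=\frac1{2\pi i}\int_{\operatorname{Re}s=\rho}F(1/s)\,\frac{e^{\kappa(s-1)}}{s(s-1)}\,ds .$$
By Cauchy's theorem, the value is the same for every admissible $\rho$. Also,
$$|\mathcal L_\kappa F|\le\frac{e^{\kappa(\rho-1)}}{2(\rho-1)}\sup_{\operatorname{Re}(1/z)=\rho}|F(z)|. \tag{3}$$
Our estimator is $\mathcal L_\kappa\hat S$.

**Theorem 4.3.** *Put $\rho_v=\min\{2/\varepsilon_v,1/(2p)\}$, with $1/0=\infty$. For every family of densities, the root mean squared error of $\mathcal L_\kappa\hat S$ is at most*
$$2e^{-\kappa/2}+\left[\sum_{v\ne\rm root}w_v^2\Big(\frac1{\pi_v}-\frac1{\pi_{v^-}}\Big)\frac{e^{2\kappa(\rho_v-1)}}{(\rho_v-1)^2}\right]^{1/2}.$$
*This remains true if the weights sum to less than one.*

The sum is the Horvitz–Thompson variance [10] of the total weight, with an exponential penalty at each node.

**Proof.** Lemma 4.1 gives $|S(1/s)|\le2$ for $\operatorname{Re}s\ge1/2$. Move the contour for $\mathcal L_\kappa S$ to $\operatorname{Re}s=1/2$. The residue at $s=1$ is $\mathrm{acc}$. The remaining integral has modulus at most
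$$2e^{-\kappa/2}\cdot\frac1{2\pi}\int\frac{dy}{1/4+y^2}=2e^{-\kappa/2}.$$

Reveal the $\xi_v$ in decreasing order of $\pi_v$, with parents before children. Let $D_v(z)$ be the resulting martingale increment of $\hat S(z)$. It is the change in $H$ when $r_v$ is replaced by $\hat r_v$, the earlier multipliers having already been replaced.

For each $B$, the change in $1-m_{\rm root}$ is the product of three terms:

- $(\hat r_v-r_v)(1-m_v)$;
- the pilot multipliers above $v$, whose product is $1\{v^-\text{ sampled}\}\,q_{v^-}(z)/\pi_{v^-}$;
- the factors $\varphi$ of the branches leaving the path to $v$.

Suppose $\operatorname{Re}(1/z)\ge\rho_v$. By Lemma 4.2, the last term has modulus at most one and $|1-m_v|\le2$. Moreover, $|q_v(z)|\le1$, and $1-m_v$ vanishes outside a set of pairs $(y,h)$ of measure at most $w_v$. Hence
$$|D_v(z)|\le\frac{2w_v}{\pi_{v^-}}\,1\{v^-\text{ sampled}\}\left|\frac{\xi_v}{r_v(p)}-1\right|.$$
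The right side has second moment $4w_v^2(1/\pi_v-1/\pi_{v^-})$. Apply (3) to each $D_v$ on its own contour $\rho_v$. The variables $\mathcal L_\kappa D_v$ are martingale differences, so their second moments add. $\Box$

**Theorem 4.4.** *For every tree, prior and design, $R\le C\Psi^{1/64}$.*

**Proof.** If $\Psi=0$, every class is sampled. Otherwise put $\lambda=\frac12\log(1/\Psi)$. We may assume $\lambda\ge1$.

Delete the leaves for which the maximum in the definition of $\Psi$ exceeds $e^{-\lambda}$, without renormalizing. Their total weight is at most $\sqrt\Psi$, which also bounds the change in accuracy.

Write $u_v=1/\pi_v$. Every remaining node with $u_v>1$ satisfies
$$w_v\le\min\Big\{1,\frac{u_ve^{-\lambda u_v}}{u_v-1}\Big\}\le e^{-\lambda u_v/2}\sqrt{\frac{u_v}{u_v-1}}.$$
Apply Theorem 4.3 with $p=0$ and $\kappa=\lambda/16$, so that $\rho_v=2u_v$. Expand one factor $w_v$ as a sum over leaves. The expression in brackets is at most
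$$\sum_iw_i\sum_{v\preceq i,\ u_v>1}(u_v-u_{v^-})\,e^{-\lambda u_v/4}\sqrt{\frac{u_v}{u_v-1}}
\le\int_1^\infty e^{-\lambda u/4}\sqrt{\frac u{u-1}}\,du\le Ce^{-\lambda/4}.$$
Here we used that the integrand is decreasing. The total error is at most $Ce^{-\lambda/32}$. $\Box$

### 4.4 Using test data

The integrals defining $\hat S$ can be replaced by one independent test point $Y_i\sim f_i$ per sampled class. Let $B_i$ be the set of classes $j$ whose score $w_jf_j(Y_i)$ beats that of $i$, with ties resolved by index. Let $G_i(z)$ be the product of the factors $\varphi$ leaving the path to $i$, computed with $B=B_i$ and the pilot multipliers. Define
$$\tilde S(z)=\sum_{i\text{ sampled}}\frac{w_iq_i(z)}{\pi_i}\,G_i(z).$$

Inserting the leaves of $B(y,h)$ in decreasing order of score, and telescoping, shows that $\tilde S$ has mean $\hat S$ given the sampled nodes. Its summands are conditionally independent. With $\rho_*=\max_v\rho_v$, Lemma 4.2 and (3) show that using $\tilde S$ adds at most
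$$\frac{e^{\kappa(\rho_*-1)}}{2(\rho_*-1)}\Big(\sum_iw_i^2/\pi_i\Big)^{1/2} \tag{4}$$
to the error in Theorem 4.3.

## 5 Results

We first identify the extrapolation horizon. Write $n_\ell=\pi_\ell N_\ell$.

**Theorem 5.1.** *Consider a sequence of stagewise designs with $\max_iw_i\le1/2$.*

*(i) If the depth is bounded, then $R\to0$ if and only if $\max_\ell\Psi_\ell\to0$.*

*(ii) Suppose the trees are balanced, the priors are uniform, and $\pi_\ell\le1/2$ for all $\ell\ge1$. With no restriction on depth, $R\to0$ if and only if*
$$\min_{\ell\ge1}\frac{n_\ell\log n_\ell}{N_\ell}\to\infty .$$

**Proof.** Part (i) follows from (1) and Theorems 3.2 and 4.4.

In (ii), $\Psi=\max_\ell\{(1-\pi_\ell)/N_\ell\}^{\pi_\ell}$. Apply Theorem 3.1 to the maximizing level, with $\eta=1$, $\bar\pi=\pi_\ell$ and $\lambda=\max(1,\log(1/\Psi))$. Together with Theorem 4.4, this gives $c\Psi^C\le R\le C\Psi^{1/64}$. Finally, $-\log\Psi_\ell$ and $\pi_\ell\log n_\ell$ differ by a bounded amount. $\Box$

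The levels thus share one logarithm. Expanding the branching at successive levels by factors $t_1,t_2,\dots$ requires $t_1\cdots t_\ell=o(\log n_\ell)$ at every level $\ell$. Under the assumptions of (ii), these conditions, holding uniformly, also suffice.

For exact exponents, put
$$\alpha(p)=\frac p{2(1-p)}.$$
We use the following result of Polyanskiy and Wu [8, Section 3.1]. Suppose that each of $M$ colored balls is observed independently with a fixed probability $p<1/2$. For large $M$, the minimax root mean squared error for the number of colors is at least $M^{1-\alpha(p)}/(\log M)^C$. Constants below may depend on the fixed rates and depth.

**Theorem 5.2.** *Fix $d\ge2$ and stagewise rates $\pi_1\ge\dots\ge\pi_d=p$, with $p<1/2$. Consider balanced trees with uniform priors and $K\to\infty$, such that*
$$(\pi_\ell-p)\log N_\ell\ge4p\log K\qquad(1\le\ell<d).$$
*Then $R=K^{-\alpha(p)+o(1)}$. The error $O(K^{-\alpha(p)})$ is attained using one test point per sampled class.*

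**Proof.** Apply Theorem 4.3 with this $p$ and $\kappa=2\alpha(p)\log K$. The bias term is $2K^{-\alpha(p)}$. The leaves contribute at most
$$CK^{-1}e^{\kappa(1/p-2)}=CK^{-2\alpha(p)}$$
to the bracket, and the same bound holds for the square of (4). At depth $\ell<d$, we have $2\kappa\rho_v\le4p\log K/(\pi_\ell-p)\le\log N_\ell$. That level therefore contributes at most $Ce^{-2\kappa}$.

For the lower bound, fix $p'\in(p,1/2)$ and take an urn of $K$ balls observed at rate $p'$. Assign the balls to leaves uniformly at random. Give different colors uniform densities on disjoint unit intervals. The accuracy is then the number of colors divided by $K$.

We can simulate the pilot whenever the number of observed balls is at least the number of sampled leaves, by assigning a random subset of those balls to the sampled leaves. The number of sampled leaves has mean $pK$ and is a sum of $N_1\ge K^c$ independent variables in $[0,K/N_1]$. By Hoeffding's inequality, the simulation fails with probability at most $2e^{-cN_1}$.

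Since estimates can be clipped to $[0,1]$, the cited bound gives $R\ge K^{-\alpha(p')+o(1)}$. Let $p'\downarrow p$. $\Box$

In this range, cluster sampling has the same error exponent as sampling the classes independently. For example, with $\sqrt K$ branches of $\sqrt K$ classes each, it suffices that $\pi_1\ge9p$.

**Theorem 5.3.** *Let $d=1$ and $\max_iw_i\le1/2$. Sample every class with a fixed probability $p<1/2$. Put $\alpha=\alpha(p)$ and $r=1/(1-\alpha)$. Then*
$$\frac{c\,\|w\|_r}{(\log2K)^{C}}\le R\le C(\log2K)^C\,\|w\|_r .$$
*In particular, if $w_i\propto i^{-\gamma}$ with fixed $0\le\gamma<1$, then*
$$R=K^{-\min\{\alpha,\,1-\gamma\}+o(1)}.$$

**Proof.** Classes with $w_i<K^{-2}$ have total weight at most $1/K$, while $\|w\|_r\ge K^{-\alpha}$. We may therefore ignore them. Split the others into $O(\log2K)$ nonempty groups
$$E_g=\{i:2^{-g-1}<w_i\le2^{-g}\},$$
with sizes $M_g$ and total weights $\eta_g$. The maximum and the sum of the numbers $2^{-g}M_g^{1-\alpha}$ both agree with $\|w\|_r$ up to logarithmic factors.

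For the lower bound, fix $g$ and assign $M_g$ colored balls randomly to $E_g$. Let $w_if_i$ be the indicator of a cell of length $2^{-g-1}$ determined by the color, together with a private interval of the remaining length. Give all other classes private supports. The accuracy is a constant plus $2^{-g-1}$ times the number of colors. Thus $R\ge c2^{-g}M_g^{1-\alpha}/(\log2K)^C$, by [8] for large $M_g$ and by (2) for bounded $M_g$.

For the upper bound, use the path with this $p$, so that the pilot factor of a class in $B$ is $\varphi_i=1-z\xi_i/p$. Let $\hat S_g$ be the increase in $\hat S$ when $E_g$ is added to all lighter groups. Its integrand is
$$\Big(1-\prod_{i\in E_g\cap B}\varphi_i\Big)\prod_{j\in B,\ j\text{ lighter}}\varphi_j .$$
This vanishes outside a set of measure at most $\eta_g$. Hence $S_g=\mathbf E\hat S_g$ satisfies $|S_g|\le2\eta_g$ on $|1-z|\le1$. The values $S_g(1)$ sum to the accuracy.

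Put $\nu=1/\log2K$ and $\rho=(1+\nu)/(2p)$. On $\operatorname{Re}(1/z)=\rho$, we have $|\varphi_j|\le1$ and $\mathbf E|\varphi_j|^2=1-t$, where $t=\nu|z|^2/p$.

Changing $\xi_i$ for $i\in E_g$ changes $\hat S_g$ by at most $|z|w_i/p$. For a lighter class $i$, Cauchy–Schwarz bounds the squared change by
$$\frac{4|z|^2}{p^2}\,2^{-g}\int 1\{i\in B,\ E_g\cap B\ne\emptyset\}\prod_{j\in B\setminus\{i\},\ j\text{ lighter}}|\varphi_j|^2\,dh\,dy .$$
Take expectations and sum over $i$. Since $n(1-t)^{n-1}\le1/t$, the Efron–Stein inequality gives
$$\mathbf E|\hat S_g(z)-S_g(z)|^2\le C2^{-g}\eta_g/\nu .$$

Estimate $S_g(1)$ by $\mathcal L_{\kappa_g}\hat S_g$, with $\kappa_g=2\alpha\log M_g$. The contour shift in Theorem 4.3 and Minkowski's inequality bound its error by
$$2\eta_ge^{-\kappa_g/2}+Ce^{\kappa_g(\rho-1)}\sqrt{2^{-g}\eta_g/\nu}\le C\nu^{-1/2}\,2^{-g}M_g^{1-\alpha}.$$
Sum over $g$. The power-law formula follows by evaluating $\|w\|_r$. $\Box$

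## 6 Discussion

For the Bayes classifier, performance extrapolation extends to both settings left open in [1], and the index $\Psi$ describes its limits. In a balanced hierarchy, adding levels neither multiplies the logarithmic gain nor destroys it. Each level must meet its own requirement, so dense sampling within a few branches cannot compensate for having too few branches. Under a power law with $\gamma<1$ and a common sampling rate, the error exponent equals that of equiprobable classes until $\gamma$ reaches $1-\alpha(p)$. Beyond that point, the most frequent classes determine the error.

Several questions remain. The powers of $\Psi$ in Theorems 3.2 and 4.4 do not match. In particular, we have not found the exact exponent when several levels are comparably difficult. We have also not determined whether the factor $J$ is necessary for designs with many widely separated rates. Our upper bounds use independent retention at each stage, and do not cover designs that take a fixed number of children from each branch. Finally, they use the fact that Bayes accuracy is the volume of a union of sets, so trained classifiers would require a further argument.

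## References

[1] Zheng, C. Y., Achanta, R., & Benjamini, Y. (2016). "How many faces can be recognized? Performance extrapolation for multi-class classification." arXiv:1606.05228.

[2] Zheng, C., Achanta, R., & Benjamini, Y. (2018). "Extrapolating expected accuracies for large multi-class problems." *Journal of Machine Learning Research*, 19. arXiv:1712.09713.

[3] Slavutsky, Y., & Benjamini, Y. (2021). "Predicting classification accuracy when adding new unobserved classes." *ICLR*. arXiv:2010.15011.

[4] Good, I. J., & Toulmin, G. H. (1956). "The number of new species, and the increase in population coverage, when a sample is increased." *Biometrika*, 43, 45–63.

[5] Valiant, G., & Valiant, P. (2011). "Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs." *STOC*.

[6] Orlitsky, A., Suresh, A. T., & Wu, Y. (2016). "Optimal prediction of the number of unseen species." *PNAS*, 113, 13283–13288.

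[7] Wu, Y., & Yang, P. (2018). "Sample complexity of the distinct elements problem." *Mathematical Statistics and Learning*, 1, 37–72.

[8] Polyanskiy, Y., & Wu, Y. (2021). "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens." arXiv:1902.05616.

[9] Eriksson, E. (2026). "The unseen species problem revisited." arXiv:2602.08769.

[10] Horvitz, D. G., & Thompson, D. J. (1952). "A generalization of sampling without replacement from a finite universe." *Journal of the American Statistical Association*, 47, 663–685.
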